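# How Many Classifiers Does Probing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Probing reduction estimates binary class probabilities from classifiers trained with different class weights. We determine the cost of not knowing which weights to use, assuming optimal classifiers and exact statistics of their outputs. Suppose that $k$ weights, chosen with knowledge of the distribution, give regret at most $\epsilon$, and that $N=\ln\frac{1}{\epsilon k^2}$ is large. For squared error and for cross entropy, $\Theta(kN/\ln N)$ adaptively chosen weights are necessary and sufficient to reach regret $\epsilon$. The lower bound holds for every randomized scheme. The upper bound extends to every bounded proper loss, and for those losses it degrades gracefully with classifier error. For squared error and $k=2$, the original refinement rule needs $\Omega(\epsilon^{-1/4})$ classifiers, while bisection and the chord rule need $\Omega(\ln\frac1\epsilon)$.

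## 1 Introduction

**Background.** Langford and Zadrozny [1] showed how to turn a classifier learner into an estimator of $\eta(x)=D(y=1\mid x)$. Training with weight $1-\theta$ on positive examples and $\theta$ on negative examples asks whether $\eta(x)>\theta$. Their Probing reduction combines the answers for many thresholds $\theta$. Its guarantee concerns a continuum of thresholds, with an additive term for discretization. Their algorithm picks finitely many thresholds greedily, and they leave the study of other discretization schemes as future work.

**The Problem.** Each threshold costs a training run. An even grid of $t$ thresholds has squared error regret $O(t^{-2})$, which is optimal when $\eta(x)$ is uniformly distributed. When the values of $\eta(x)$ are clustered, a few well placed thresholds do far better, but their positions must be discovered. How many classifiers must we train to do as well as the best $k$?

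**Solution Sketch.** With optimal classifiers and a large enough ratio $r=t/k$, we show that $t$ classifiers can match the best $k$ down to a regret of $k^{-2}r^{-\Theta(r)}$. For squared error and cross entropy, no scheme goes further. The lower bound hides a small group of examples at one of many scales, where it is invisible from every other scale. The upper bound uses the frequency of positive labels in an interval as a hint about where to look next. Following a good hint shrinks the interval by a large factor at constant cost. We prove that if bad hints are frequent, the scheme is already ahead of the best $k$ classifiers.

## 2 Related Work

**Weighted Classifiers.** Fixed grids of weights are also used by Wang, Shen and Liu [11]. We rely on Schervish's representation of proper losses as mixtures of weighted classification losses [10], which Reid and Williamson [8] relate to Probing. Drawing a classifier as a line over the possible weights is the idea behind cost curves [3].

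**Monotone Functions.** For squared error, the rule of [1] bisects the interval with the largest product of mass and length. This is Novak's rule [7], applied to the distribution function of $\eta(x)$. Gaillard, Gerchinovitz and de Montbrun [5] prove that it is within a factor $O(\ln^2\frac1\epsilon)$ of optimal for certified $L^p$ approximation of a monotone function. Section 5 shows that this does not carry over to probability estimation.

**Convex Curves.** Our problem amounts to approximating a convex function by tangents. Rote [9] gives worst-case rates. The closest earlier work is by Daskalakis, Diakonikolas and Yannakakis [2]. In Hausdorff distance, they show that the chord algorithm has competitive ratio $\Theta(\ln\frac1\epsilon/\ln\ln\frac1\epsilon)$ and that every algorithm has ratio $\Omega(\ln\ln\frac1\epsilon)$. Probability losses measure an integral of the error. In that setting we prove the larger of these two orders as a lower bound for *all* algorithms, and the chord algorithm fails to attain it.

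**Borrowed Techniques.** Treating grid cells differently according to their distance from an optimal solution is familiar from clustering coresets [4]. Repairing inexact answers so that they fit a nearby convex function follows Kerger et al. [6].

## 3 The Zoom-Probing Scheme

**The Model.** Examples $(x,y)$ with $y\in\{0,1\}$ are drawn from $D$. A *probe* at $\theta$ returns the optimal classifier $I(\eta(x)>\theta)$. Section 4.3 allows imperfect classifiers.

A *scheme* makes $t$ probes, adaptively and possibly at random. At every step it knows the exact joint distribution of $y$ and the outputs of its classifiers. It has no other access to $x$, and it predicts with a function of those outputs. As in [1], the weights depend on the class alone.

The *regret* of a predictor is its expected loss minus that of $\eta$. Let $\mathrm{OPT}_k$ be the infimum of the regret over all choices of $k$ probes and all functions of their outputs.

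**Basic Observations.** Let $L(p)$ be the expected loss of predicting $p$ for a coin of bias $p$. For a bounded proper loss, and for cross entropy, $L$ is concave and continuous. With $\omega=-L''$,

$$L(p)=(1-p)L(0)+pL(1)+\int_0^1\big[p(1-\theta)-(p-\theta)_+\big]\,d\omega(\theta).\tag{1}$$

The measure $\omega$ is finite for bounded losses. Its density is $2$ for squared error and $1/(\theta(1-\theta))$ for cross entropy.

Associate with a classifier $c$ the line $\theta\mapsto E[(y-\theta)c(x)]$, whose slope is in $[-1,0]$. Every such line lies below the convex function

$$V(\theta)=E(\eta(x)-\theta)_+.$$

The line $g_a$ from a probe at $a$ touches $V$ at $a$.

**Lemma 1** *Take finitely many classifiers, including the two constant ones. Let $F$ be the maximum of their lines, and let $\hat p$ be the conditional mean of $y$ given their outputs. Then $\hat p$ is the best function of these outputs, and its regret is at most $\int (V-F)\,d\omega$. Equality holds for optimal classifiers.*

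**Proof:** The first claim is properness. Put $\hat V(\theta)=E(\hat p-\theta)_+$. By (1), the regret is $EL(\hat p)-EL(\eta)=\int(V-\hat V)\,d\omega$. Each classifier satisfies $E[(y-\theta)c]=E[(\hat p-\theta)c]\le\hat V(\theta)$, so $F\le\hat V$. For optimal classifiers, $\hat p$ is a nondecreasing function of $\eta$. Then $I(\hat p>\theta)$ is one of the classifiers, and $F=\hat V$. ∎

Because of the constant classifiers, $0\le V-F\le\min(\theta,1-\theta)$. The function $V-F$ is also 1-Lipschitz.

**Loss Details.** The loss enters the scheme through a starting grid and a way of measuring intervals. Write $|I|$ for ordinary length.

**Lemma 2** *Fix a nontrivial bounded proper loss or cross entropy. There is a constant $A$ with the following property. For every $t\ge400$ there are a closed interval $\Theta\subseteq[0,1]$, a finite measure $\nu$ with positive density on $\Theta$, and a division of $\Theta$ into $m=2\lfloor t/400\rfloor$ intervals, called roots, such that:*

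1. *$\sum_R\nu(R)|R|\le A/m$, where the sum is over roots.*
2. *All but at most two roots $R$ satisfy $\nu(R)\le4\nu(R')$ for each adjacent root $R'$.*
3. *$|\int f\,d\omega-\int_\Theta f\,d\nu|\le At^{-2t}$ for each 1-Lipschitz $f$ with $0\le f\le\min(\theta,1-\theta)$.*

**Proof:** For a bounded loss, take $\Theta=[0,1]$. Smooth $\omega$ slightly, keeping its total mass, so that it has a positive density and item 3 holds. Use roots of equal measure.

For cross entropy, put $\theta_0=t^{-2t}$ and $\theta_i=\frac12(2i/m)^4$ for $1\le i\le m/2$, and reflect these points about $\frac12$. Let $\nu$ be $\omega$ restricted to $\Theta=[\theta_0,1-\theta_0]$. The error in item 3 is at most $4\theta_0$.

For $i\ge1$, the root $[\theta_i,\theta_{i+1}]$ has measure between $4\ln(1+1/i)$ and $8\ln(1+1/i)$, and length $O(i^3/m^4)$. The two outer roots have measure between $6$ and $4t\ln t$, and length $O(m^{-4})$. Items 1 and 2 follow, with the outer roots as the exceptions. ∎

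**The Algorithm.** Call $\nu(I)$ the *width* of $I$. The roots are the *cells* of level 0. Each cell of level $j$ is divided into

$$K_j=8+\lfloor j^{1/4}\rfloor$$

children of equal width, which are cells of level $j+1$.

The scheme maintains a division of $\Theta$ into closed intervals called *pieces*. A piece is either a cell or a *remainder*, which is a run of consecutive children of one cell.

For a piece $P=[a,b]$, the lines $g_a$ and $g_b$ meet at a *crossing point* $q_P\in P$. If they coincide, take $q_P=a$. Otherwise $q_P$ is the frequency of positive labels among examples with $a<\eta\le b$. A probe at $q_P$ reveals the *height*

$$H(P)=V(q_P)-g_a(q_P)=\max_P\big(V-\max(g_a,g_b)\big).$$

The *priority* of $P$ is $H(P)\nu(P)$. It bounds $\int_P(V-F)\,d\nu$ from above.

---

**Algorithm 1 Zoom-Learner (classifier learner, budget $t\ge 400$)**

1. Make each root a piece. Probe all endpoints and crossing points, at a charge of $2m+1$.
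2. Repeat until the next charge would exceed the budget:
   - (a) Let $P$ be a piece of largest priority.
   - (b) If $P$ is a cell, cut out a child containing $q_P$ and the siblings adjacent to that child. Each becomes a piece. What is left on either side becomes a remainder. Charge 9.
   - (c) If $P$ is a remainder of a cell of level $j$, cut it into its constituent cells. Charge $2K_j$.
   - (d) Probe the endpoints and crossing points of the new pieces, reusing earlier probes.
3. Return all classifiers.

**Algorithm 2 Zoom-Predictor (classifiers, input $x$)**

Return the probability that $y=1$ given the classifier outputs observed on $x$.

---

The charges cover all probes made. Step (b) is cheap and bets that the structure of $P$ lies near $q_P$. Step (c) is the expensive correction when that bet fails.

## 4 Analysis of the Number of Classifiers

Throughout, $k\ge1$ and $r=t/k$. The positive constants $c$ and $C$ depend only on the loss.

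**Theorem 3 (Lower Bound)** *Suppose that on some closed interval $Z\subset(0,1)$ of positive length, $\omega$ has a density between two positive constants. Let $r\ge1$, $\alpha\ge2$ and $0<\epsilon\le k^{-2}(\alpha r)^{-Cr}$. For every randomized scheme with $t$ probes, there is a distribution with $\mathrm{OPT}_k\le\epsilon$ on which the scheme has expected regret at least $\alpha\epsilon$.*

**Theorem 4 (Upper Bound)** *Fix a bounded proper loss or cross entropy. For every distribution and every $k\le t/C$, Zoom-Probing with budget $t$ has regret at most*

$$\max\{\mathrm{OPT}_k,\ k^{-2}r^{-cr}\}.$$

One run satisfies Theorem 4 for all these $k$ at once, and no constant multiplies $\mathrm{OPT}_k$. Solving the two bounds for $r$ gives the following.

**Corollary 5** *For squared error or cross entropy, let $T(k,\epsilon)$ be the smallest budget with which some scheme has expected regret at most $\epsilon$ on every distribution with $\mathrm{OPT}_k\le\epsilon$. Once $N=\ln\frac1{\epsilon k^2}$ exceeds a constant,*

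$$T(k,\epsilon)=\Theta\!\left(\frac{kN}{\ln N}\right).$$

By Theorem 3, the order is unchanged if the scheme may exceed $\epsilon$ by any fixed power of $N$.

### 4.1 The lower bound

**Proof of Theorem 3:** Let the density of $\omega$ lie in $[\lambda,\Lambda]$ on $Z$. All values of $\eta$ will lie in $Z$, so $V-F$ vanishes outside $Z$. By Lemma 1, the best regret obtainable from any set of probes is between $\lambda/2$ and $\Lambda/2$ times its value for squared error.

*Construction.* Set

$$G=\lceil k/2\rceil,\qquad n=32\lceil r\rceil,\qquad B=1+4\alpha n\Lambda/\lambda,\qquad v=\frac{2\epsilon}{\Lambda Gn}.$$

Divide $Z$ into $G$ equal blocks with left endpoints $z_1<\dots<z_G$. For $1\le j\le n$ let $\delta_j=(|Z|/G)(4B)^{-j}$.

Give the distribution of $\eta$ an atom of mass $v/\delta_j^2$ at each point $z_i+\delta_j$. These masses sum to at most $2Gv/\delta_n^2$. For large $C$, the assumption on $\epsilon$ makes this at most 1. Put the remaining mass at $z_1$.

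The *windows* $W_{ij}=z_i+[\delta_j/2,\,B\delta_j]$ are disjoint, and $W_{ij}$ lies in block $i$. Choose $J_1,\dots,J_G$ independently and uniformly from $\{1,\dots,n\}$. In block $i$, split the atom in $W_{iJ_i}$ between the two endpoints of that window, preserving its mass and mean.

*The best probes.* Probe at $z_2,\dots,z_G$ and at each $z_i+\delta_{J_i}$. This uses $2G-1\le k$ probes. In block $i$, predict $z_i$ below the probe $z_i+\delta_{J_i}$, and $z_i+B\delta_{J_i}$ above it. Every window then contributes at most $v$ to the squared error regret. Hence $\mathrm{OPT}_k\le\frac\Lambda2Gnv=\epsilon$.

*Any scheme.* Call block $i$ *solved* if some probe falls in $W_{iJ_i}$. In an unsolved block, both parts of the split atom get the same prediction. With $\delta=\delta_{J_i}$, they contribute squared error regret at least

$$\frac v{\delta^2}\cdot\frac\delta2\cdot(B-1)\delta=\frac{v(B-1)}2.$$

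Everything the scheme sees is determined by $Ey$ and by the values $\Pr(\eta>\theta)$ and $E[\eta\, I(\eta>\theta)]$ at its probes. Splitting an atom changes none of these unless $\theta$ is in its window.

Fix the scheme's random bits and all indices except $J_i$. Until block $i$ is solved, the scheme follows a sequence of probes that does not depend on $J_i$. So its first $n/4$ probes in the windows of block $i$ solve that block with probability at most $1/4$. At most $4t/n\le G/4$ blocks receive more than $n/4$ such probes.

In expectation, therefore, at least $G/2$ blocks are unsolved. The expected regret is at least

$$\frac\lambda2\cdot\frac G2\cdot\frac{v(B-1)}2=\alpha\epsilon.$$

Some fixed choice of $J_1,\dots,J_G$ attains this bound. ∎

### 4.2 The upper bound

The main lemma uses only convexity. In it, $V$ is any continuous convex function on $\Theta$, probes return supporting lines with slopes in $[-1,0]$, and $F$ is the maximum of the returned lines. Put

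$$\ell_j=\frac1{K_0\cdots K_{j-1}},\qquad \sigma=\frac Am,\qquad d=\Big\lfloor\frac{t}{5C_1k}\Big\rfloor,\qquad\tau_0=\frac{\sigma\ell_d}{k^2}.$$

Here $C_1\ge1$ is an absolute constant fixed in the proof, and we assume $d\ge1$.

**Lemma 6** *Let $\tau$ be the largest priority when the budget runs out. Let $F^*$ be the maximum of at most $k+2$ lines lying below $V$. If $\tau>\tau_0$, then*

$$\int_\Theta(F-F^*)\,d\nu\ge k\tau.$$

**Proof:** Raise each line of $F^*$ until it touches $V$. This only makes the claim harder. Discard duplicates and choose one *contact point* for each line. The contact points, the breakpoints of $F^*$ and the ends of $\Theta$ are called *special*. There are at most $7k$ special points.

We repeatedly use the following fact and its mirror image. If $z<a$, then on $[a,\infty)$ a supporting line at $a$ lies above a supporting line at $z$.

One consequence is that cutting a piece never creates a larger priority. So every piece processed in step 2 had priority at least $\tau$.

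Another is that $F\ge F^*$ on any final piece containing no contact point. At most $2(k+2)\le6k$ pieces contain one, so $\int(F^*-F)_+\,d\nu\le6k\tau$. Define the *advantage* $\Delta=(F-F^*)_+$. It suffices to derive a contradiction from

$$\int_\Theta\Delta\,d\nu<7k\tau.\tag{2}$$

We show that under (2) the scheme cannot have spent its budget.

**Step 1: Three tools.** First, suppose that $h$ supports $V$ at a point strictly to the left of a past or present piece $P=[a,b]$. Then

$$F-h\ge H(P)\quad\text{everywhere to the right of }q_P.\tag{3}$$

Indeed, $h(q_P)\le g_a(q_P)$, so $g_{q_P}-h$ is at least $H(P)$ at $q_P$, and its slope is nonnegative. The mirror statement also holds.

In particular, suppose that an interval $J\supseteq P$ has no special point. On $J$, the function $F^*$ is one line whose contact point is outside $J$. Hence $\Delta\ge H(P)$ on all of $J$ to one side of $q_P$.

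Second, let $3I$ be the cell $I$ extended on each side by a *flank* of width $\nu(I)$. A flank is truncated if it reaches an end of $\Theta$, in which case it contains a special point. For every $\theta$ and every $u>0$,

$$\sum_{I:\ \theta\in3I,\ \nu(I)\ge u}\frac1{\nu(I)}\le\frac{16}u.\tag{4}$$

To see this, note that cells with widths in $[u,2u)$ have disjoint interiors. Those with $\theta\in3I$ lie within $\nu$-distance $4u$ of $\theta$, so there are at most 8 of them. Now sum over $u,2u,4u,\dots$.

Third, for a processed cell $I=[a,b]$, let $\mu(I)$ be the slope of $g_b$ minus the slope of $g_a$. Put $Q(I)=\mu(I)|I|\nu(I)$. Convexity gives

$$H(I)\le\mu(I)(q_I-a),\tag{5}$$

so $Q(I)\ge\tau$. Within one level, the values $\mu(I)$ sum to at most 1. Cauchy–Schwarz and Lemma 2(1) give

$$\sum_{I\text{ processed, of level }j}\sqrt{Q(I)}\le\sqrt{\sigma\ell_j}.\tag{6}$$

**Step 2: The top and bottom levels.** A cell of level $j$ and its remainders are charged at most $9+4K_j$ in total. Initialization and level 0 therefore cost at most $44m$.

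For $j>d$, (6) and $Q(I)>\tau_0$ allow at most $k\sqrt{\ell_j/\ell_d}\le k\,8^{-(j-d)/2}$ processed cells of level $j$. Write $K=K_d$. Since $K_j\le K+j-d$, all these levels together cost $O(Kk)$.

From now on we consider only processed cells of levels $1,\dots,d$.

**Step 3: Three small families of cells.** For a cell $I$ of level $j$, write $w=\nu(I)$ and $\xi=w/(3K_j)$.

- $I$ is *paid* if $\Delta\ge\tau/w$ on a subset of $3I$ of measure at least $\xi$. By (4) and (2), the number of paid cells is at most
$$3K\int\sum_{I:\ \theta\in3I,\ \nu(I)\ge\tau/\Delta(\theta)}\frac{d\nu(\theta)}{\nu(I)}\le\frac{48K}\tau\int\Delta\,d\nu=O(Kk).$$

- $I$ is *branching* if $3I$ contains two special points at $\nu$-distance at least $\xi$. In that case the gaps $U\subseteq3I$ between consecutive special points satisfy $\sum_U\nu(U)/w\ge1/(3K)$. For a fixed gap, $U\subseteq3I$ forces $w\ge\nu(U)/3$, so (4) bounds the sum of $\nu(U)/w$ over all such cells by 48. There are thus $O(Kk)$ branching cells.

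- $I$ is *heavy* if $Q(I)>\sigma/k^2$. By (6), there are at most $\sum_jk\sqrt{\ell_j}\le2k$ heavy cells.

**Step 4: The cheap steps.** If $3I$ has no special point, then (3) shows that $I$ is paid.

A given special point lies in $3I$ for only $O(1)$ cells of each level $j\ge1$. Indeed, each root supplies at most four such cells. By Lemma 2(2), a root that supplies any must contain the point, be adjacent to a root containing it, or be one of the two exceptions.

Step 2(b) of the algorithm therefore costs $O(dk+Kk)$ in total.

**Step 5: What causes an expensive step.** Let $I=[a,b]$ be neither paid, branching nor heavy, and suppose that one of its remainders is processed. By symmetry we count only the case of a right remainder $P=[p,b]$. Write $q=q_I$. A whole child separates $q$ from $P$, so $\nu([q,p])\ge3\xi$. Also $H(P)\ge\tau/w$.

Consider the interval that starts at $\nu$-distance $\xi$ to the left of $p$ and ends at the right end of $3I$. It contains a special point, since otherwise (3) applied to $P$ would make $I$ paid. As $I$ is not branching, every special point in $3I$ is at $\nu$-distance more than $\xi$ to the right of $q$.

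So $F^*$ equals a single line $h$ from the left end of $3I$ up to $\nu$-distance $\xi$ beyond $q$. Let $z$ be the contact point of $h$. If $z<a$ or $z>b$, then (3) or its mirror image, applied to $I$, makes $I$ paid. We conclude that

$$a\le q<z\le b,\qquad\nu([q,z])>\xi,\qquad F^*=h\text{ on the left flank of }I,\tag{7}$$

and that this flank has full width $w$.

**Step 6: Few cells satisfy (7).** Fix $h$, and define $\gamma_h$ by

$$\int_{\{F^*=h\}}\Delta\,d\nu=\gamma_h\tau.$$

By (2), $\sum_h\gamma_h<7k$.

The cells from Step 5 that belong to $h$ satisfy $a<z\le b$, so they are nested. Keep every second one, obtaining $I_1\supset\dots\supset I_n$. Denote their left endpoints, crossing points, widths and heights by $a_i,q_i,w_i,H_i$.

Consecutive cells in this list are at least two levels apart. Hence $w_i\le w_{i-1}/64$, and $w_i$ is smaller than the value of $\xi$ for $I_{i-1}$. By (7), $a_i>q_{i-1}$.

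Put $x_i=q_i-a_i$, which is positive by (5). Put $W=(V-h)(a_1)$, and let $M_i\ge0$ be the slope of $h$ minus the slope of $g_{a_i}$. We have three inequalities.

- The function $V-h$ is nonincreasing to the left of $z$, so $H_i\le M_ix_i$.
- For $i\ge2$, $\ W\ge(g_{a_i}-h)(a_1)\ge M_i(a_i-a_1)\ge M_ix_{i-1}$.
- On the left flank of $I_1$, $\ \Delta\ge g_{a_1}-h\ge W$. Hence $Ww_1\le\gamma_h\tau$.

Together with $H_i\ge\tau/w_i$, these give

$$\frac{x_i}{x_{i-1}}\ge\frac{H_i}W\ge\frac{w_1}{\gamma_hw_i}\ge\frac{64^{i-1}}{\gamma_h}\qquad(2\le i\le n).$$

On the other hand, $x_n\le|I_1|$, and $x_1\ge H_1/\mu(I_1)$ by (5). Since $I_1$ is not heavy, for $n\ge2$ we obtain

$$\Big(\frac{8^n}{\gamma_h}\Big)^{n-1}\le\frac{x_n}{x_1}\le\frac{Q(I_1)}\tau\le\frac1{\ell_d}\le K^d.$$

Either $2^n\le\gamma_h$ or $4^{n(n-1)}\le K^d$. In all cases $n\le\gamma_h+1+\sqrt{d\ln K}$. Summing over $h$, and including the mirror case, Step 5 accounts for $O(k\sqrt{d\ln K})$ cells.

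**Step 7: The total.** By Steps 3, 5 and 6, at most $O(Kk+k\sqrt{d\ln K})$ cells have a processed remainder. Each costs at most $4K$ in step 2(c). Since $K\le9d^{1/4}$, the whole run costs at most

$$44m+O\big(dk+K^2k+Kk\sqrt{d\ln K}\big)\le44m+C_1dk.$$

This fixes the absolute constant $C_1$. By the choice of $m$ and $d$, the total is less than $t/2$. The next step concerns a level at most $t$, so its charge is at most $2K_t\le t/2$. The budget has not run out, which is a contradiction. ∎

**Proof of Theorem 4:** Take $C$ large enough that $t\ge400$ and $d\ge1$. Since $\ell_d\ge t^{-t}$, the error in Lemma 2(3) is at most $\tau_0/2$. Adding the constant classifiers can only increase $F$.

Suppose first that $\tau\le\tau_0$. There are at most $t$ pieces, so $\int_\Theta(V-F)\,d\nu\le t\tau_0$. By Lemmas 1 and 2, the regret is at most $(t+1)\tau_0=O(A\ell_d/k^2)$. Now $\ell_d\le(d!)^{-1/4}$ and $d=\Theta(r)$. For $r\ge C$, the regret is therefore at most $k^{-2}r^{-cr}$.

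Suppose next that $\tau>\tau_0$. Let $F^*$ come from any $k$ probes and the two constant classifiers. Lemma 6 gives

$$\int_\Theta(V-F)\,d\nu\le\int_\Theta(V-F^*)\,d\nu-k\tau_0.$$

Replacing $\nu$ by $\omega$ on both sides costs at most $\tau_0$. By Lemma 1, our regret is at most that of the $k$ probes. ∎

### 4.3 Imperfect classifiers

The refinement rule of [1] is derived under the assumption that the classifiers are correct. For bounded losses we can remove this assumption. Call a classifier trained at $\theta$ *$\rho$-accurate* if its line $g$ satisfies $V(\theta)-g(\theta)\le\rho$. This holds whenever its relative importance weighted loss, in the sense of [1], is at most $\rho$.

**Theorem 7** *Fix a bounded proper loss and $0<\rho\le\frac12$. Suppose that every trained classifier is $\rho$-accurate. A variant of Zoom-Probing that is given $\rho$ has, for every $k\le t/C$, regret at most*

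$$\max\{\mathrm{OPT}_k,\ k^{-2}r^{-cr}\}+O\big(\rho\ln(t/\rho)\big).$$

*Here $\mathrm{OPT}_k$ still refers to optimal classifiers.*

**Proof:** We run Algorithm 1 on stored lines $\hat g_\theta$, reading $V(\theta)$ as $\hat g_\theta(\theta)$. Each stored line is the line of an actual classifier, possibly shifted down. Let $e_\theta=V(\theta)-\hat g_\theta(\theta)$. Each probe also gets an integer *rank* $s_\theta$. We maintain two invariants: $e_\theta\le\rho s_\theta$, and no stored line exceeds $\hat g_\theta$ at $\theta$. At $0$ and $1$ we use the constant classifiers, with rank 0.

Suppose that a new probe $\theta$ has nearest earlier probes $a<\theta<b$ and returns the line $g$. Put

$$g'=g-\rho\max(s_a,s_b),\qquad s_\theta=1+\max(s_a,s_b).$$

Store whichever of $g',\hat g_a,\hat g_b$ is highest at $\theta$. Then $e_\theta\le\rho s_\theta$.

For the second invariant, every old line is below $\max(\hat g_a,\hat g_b)$ on $[a,b]$. If $g'$ is stored, it is below $\hat g_a$ at $a$ and above it at $\theta$, so it is below $\hat g_a$ on $[0,a]$. Likewise it is below $\hat g_b$ on $[b,1]$. Both invariants persist.

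Probe the root endpoints, and the endpoints created by each step, in bisection order. Halt early if all priorities are at most $\rho/t$. Initialization then creates ranks $O(\ln t)$. Processing a cell of level $j$, or one of its remainders, increases the largest rank inside that piece by $O(\ln K_j)$.

Heights are at most 1, so processed cells have width at least $\rho/t$. Their levels thus satisfy $\ln(1/\ell_{j+1})=O(\ln(t/\rho))$. All ranks are therefore at most some $S=O(\ln(t/\rho))$.

Let $\tilde V$ be the maximum of $V-S\rho$ and all stored lines. It is convex, it lies between $V-S\rho$ and $V$, and $\hat g_\theta$ supports it at $\theta$. The run is thus an exact run on $\tilde V$. Let $\hat F$ be the maximum of the stored lines.

If the final priorities are at most $\max(\tau_0,\rho/t)$, then $\int(\tilde V-\hat F)\,d\nu\le t\tau_0+\rho$. Otherwise Lemma 6 applies to $\tilde V$, with the competing lines lowered by $S\rho$. The actual classifier lines have a maximum of at least $\hat F$. We finish as in Theorem 4, losing at most $\rho+S\rho\,\nu(\Theta)$. ∎

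## 5 Comparison with Other Schemes

We now show that the familiar rules miss the optimal rate. We use squared error, and we grant each rule optimal classifiers, exact statistics and the best predictor for its probes.

**The Original Rule.** This rule bisects the interval with the largest product of mass and length.

**Proposition 8** *For every $0<\epsilon\le(11t)^{-4}$, there is a distribution with $\mathrm{OPT}_2\le\epsilon$ on which $t$ steps of the original rule leave regret at least $3\epsilon$.*

**Proof:** Let $a=96\epsilon$ and $w=4t^2a$. Give $\eta$ atoms of mass $a$ at $5/8$ and $7/8$, and spread the rest uniformly over $[0,w]$. Probes at $1/2$ and $3/4$ give regret at most $w^2/12\le\epsilon$.

The rule first probes $1/2$, after which the right half has score $a$. The left half always has at most $t$ intervals, so one of them overlaps $[0,w]$ in length at least $w/t$. Its score is at least $(1-2a)w/t^2>a$. The right half is never split, and it contributes $a/32=3\epsilon$. ∎

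**Bisection and the Chord Rule.** In our setting, the chord rule splits an interval at the mean of $\eta$ within it.

**Proposition 9** *For every $0<\epsilon\le2^{-16t}$, there is a distribution with $\mathrm{OPT}_1\le\epsilon$ and the following property. Starting from $[0,1]$, any $t$ splits, each at the midpoint or the mean of a current interval, leave regret at least $2\epsilon$.*

**Proof:** Put mass $v16^j$ at $4^{-j}$ for $t<j\le4t$, and a *target* atom of mass $v16^{2t}$ at $4^{-t}$. Normalization gives $v\ge2^{-16t-1}$. Isolating the target and predicting 0 elsewhere shows that $\mathrm{OPT}_1\le3tv$.

Follow the interval containing the target. Each midpoint split of it occurs at $2^{-t}$ or above, and so removes no atom. Suppose that its smallest atom is $4^{-j}$, with $j\ge3t$. Then its mean is at most

$$\frac{\frac43\,4^j+4^{3t}}{16^j}<4^{-(j-1)},$$

so a split at the mean removes only that atom.

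After $t$ splits, the target therefore still shares an interval with the heavier atom at $4^{-3t}$. The regret is at least $\frac12v16^{2t}(4^{-t}-4^{-3t})^2\ge6tv$.

Finally, multiply all atom positions by $\sqrt{\epsilon/(3tv)}\le1$. The argument is unaffected, and the two bounds become $\epsilon$ and $2\epsilon$. ∎

| Scheme | Worst-case number of classifiers |
|---|---|
| Original rule | $\Omega(\epsilon^{-1/4})$ |
| Any mixture of bisection and the chord rule | $\Omega(\ln\frac1\epsilon)$ |
| Zoom-Probing | $O(\ln\frac1\epsilon/\ln\ln\frac1\epsilon)$ |
| Any randomized scheme | $\Omega(\ln\frac1\epsilon/\ln\ln\frac1\epsilon)$ |

Table 1: Cost of reaching squared error regret $\epsilon$ when two well chosen classifiers suffice.

## 6 Discussion

For squared error and cross entropy, Corollary 5 determines, up to a constant factor in the number of classifiers, how closely a discretization scheme can track the best choice of class weights. The improvement over the original rule can be exponential, but no scheme stays within a constant factor of the best choice.

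The results count training runs and treat the statistics of classifier outputs as exact. We have not optimized the constants or analyzed the sample size needed to estimate those statistics. Reductions whose weights depend on $x$ lie outside the model, since one such classifier can split many intervals at once. We also do not know whether the logarithm in Theorem 7 is necessary.
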